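\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\textup{Id}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\LARGE The sharp stepsize threshold for\smallskip\\ self-contracted proximal-gradient sequences}
\end{center}
\begin{center}
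Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.} The proximal-gradient method for a convex problem whose smooth part has an $L$-Lipschitz gradient is known to generate a self-contracted sequence when the stepsizes do not exceed $1/L$. We prove that the exact threshold is $3/(2L)$: every sequence of stepsizes in $(0,3/(2L)]$ gives self-contracted iterates, while every larger constant stepsize fails on a quadratic. For each stepsize bound between $3/(2L)$ and $2/L$ we also determine the largest fraction of a step that later iterates can undo. The results are new already for gradient descent. They imply that $3/2$ is the largest relaxation parameter for which the proximal-point algorithm, alternating projections with one relaxed projection, and averaged projections are always self-contracted.

\section{Introduction}

A curve is \emph{self-contracted} if its distance to any one of its points does not increase before that point is reached. The notion was introduced in~\cite{DLS} to study gradient orbits of convex functions. In $\R^d$, the length of such a curve is at most a dimensional constant times its diameter~\cite{DDDL,LMV}, a result which goes back, for Lipschitz curves, to Manselli and Pucci~\cite{MP}. The definition involves no regularity, so it applies equally to the iterates of an algorithm.\smallskip

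B\"ohm and Daniilidis~\cite[Theorem~3.2]{BD} proved that the proximal-gradient method for a convex objective $f+g$, with $\nabla f$ being $L$-Lipschitz, is self-contracted for stepsizes up to $1/L$. They deduced the same property for alternating and averaged projections. The case of gradient descent was obtained independently, with the same bound $1/L$, by Gupta, Balakrishnan and Ramdas~\cite[Lemma~14]{GBR}, who also observed that self-contractedness does not hold on the whole range $(0,2/L]$ on which the method is a descent method. To our knowledge, $1/L$ has remained the best sufficient bound, even for gradient descent with a constant stepsize.\smallskip

In this work we locate the threshold. Theorem~\ref{thm:main} shows that the iterates are self-contracted for arbitrary stepsizes in $(0,3/(2L)]$ and that this interval is maximal. It is derived from an inequality for stepsizes at most $a/L$ which is optimal for every $a\in[3/2,2)$. For projection methods, the bound $1/L$ corresponds to unrelaxed projections, so the additional range consists precisely of over-relaxed schemes.\smallskip

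The proof in~\cite{BD} shows that a step $x_k\mapsto x_{k+1}$ does not increase the distance to \emph{any} point whose objective value is at most that of $x_{k+1}$. The same mechanism underlies the results on the proximal-point algorithm in~\cite{DDDL} and on the ball-proximal method in~\cite{RL}. It breaks down for every stepsize larger than $1/L$ (Remark~\ref{rem:sublevel}). We therefore have to exploit that a later iterate $x_m$ is actually reached by the algorithm. We do so by a sharp lower bound for the decrease of the objective over any number of steps, in terms of the net displacement and of the final subgradient (Lemma~\ref{lem:displacement}). This bound is combined with a two-parameter family of inequalities for the three points $x_k,x_{k+1},x_m$ (Lemma~\ref{lem:three}), the parameters being chosen according to the trajectory.\smallskip

Our tools come from the exact worst-case analysis of first-order methods. Adding up weighted copies of the inequality in Lemma~\ref{lem:interp} is the proof technique of performance estimation~\cite{DT,THG}. Monotonicity of subgradient norms and refined one-step decrease estimates, as in Lemma~\ref{lem:onestep}, appear in various forms in~\cite{THG,TV,RGP}. The stepsize $3/(2L)$ also plays a role in the analysis of convergence rates in~\cite{TV,RGP}. A different qualitative property, convexity of the sequence of function values along gradient descent, has the threshold $7/(4L)$, see~\cite{BSZ}.

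\section{Preliminaries}

We work in $\R^d$ with its Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\nm{\cdot}$, and we let $\N=\{0,1,2,\dots\}$.

\begin{definition}[self-contracted sequence]
A sequence $\{x_k\}_{k\in\N}$ in $\R^d$ is \emph{self-contracted} if $\nm{x_j-x_m}\le\nm{x_i-x_m}$ whenever $i\le j\le m$.
\end{definition}

By transitivity it is enough to check that
\begin{equation}\label{eq:sc}
\nm{x_{k+1}-x_m}\le\nm{x_k-x_m}\qquad\text{for all } k<m.
\end{equation}
According to~\cite[Theorem~3.3]{DDDL}, there is a constant $C_d$, depending only on $d$, such that every bounded self-contracted sequence satisfies
\begin{equation}\label{eq:length}
\sum_{k=0}^\infty\nm{x_{k+1}-x_k}\le C_d\,\diam\{x_k:k\in\N\}.
\end{equation}

For a proper, convex, lower semicontinuous function $g:\R^d\to\R\cup\{+\infty\}$ and $\alpha>0$, the point $y=\prox_{\alpha g}(x)$ is characterized by $(x-y)/\alpha\in\partial g(y)$, where $\partial g$ is the convex subdifferential. For a differentiable convex function $f$ we write
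\[
D(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}.
\]
Expanding this definition gives
\begin{align}
D(x,y)+D(y,x)&=\ip{\nabla f(x)-\nabla f(y)}{x-y},\label{eq:sym}\\
D(z,x)&=D(z,y)+D(y,x)+\ip{\nabla f(x)-\nabla f(y)}{y-z}.\label{eq:cos}
\end{align}
Smoothness enters the proof of the main result only through the following classical fact~\cite[Theorem~2.1.5]{Nes}.

\begin{lemma}\label{lem:interp}
If $f:\R^d\to\R$ is convex with $L$-Lipschitz gradient, then for all $x,y\in\R^d$
\[
D(y,x)\ge\frac1{2L}\nm{\nabla f(x)-\nabla f(y)}^2 .
\]
In particular, $\nm{\nabla f(x)-\nabla f(y)}^2\le L\ip{\nabla f(x)-\nabla f(y)}{x-y}$.
\end{lemma}

\section{Proximal-gradient is self-contracted up to the stepsize $3/(2L)$}

Let $f:\R^d\to\R$ be convex with $L$-Lipschitz gradient, where $L>0$, and let $g:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We study the problem
\begin{equation}\label{eq:problem}
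\min_{x\in\R^d}\ F(x):=f(x)+g(x),
\end{equation}
without assuming that it has a solution.

\subsection{Stepsizes beyond the inverse of the Lipschitz constant}

\begin{algo}[Proximal-Gradient Method]\label{alg:pg}
Given $x_0\in\R^d$ and positive stepsizes $\{\alpha_k\}_{k\in\N}$, set
\[
x_{k+1}=\prox_{\alpha_kg}\bigl(x_k-\alpha_k\nabla f(x_k)\bigr),\qquad k\ge0.
\]
\end{algo}

\begin{theorem}[Main result]\label{thm:main}
Let $\{x_k\}_{k\in\N}$ be generated by Algorithm~\ref{alg:pg}.
\begin{enumerate}[\upshape(i)]
\item If all stepsizes are at most $3/(2L)$, then $\{x_k\}_{k\in\N}$ is self-contracted. More precisely, for all $k<m$,
\begin{equation}\label{eq:main1}
\nm{x_{k+1}-x_m}^2+\Bigl(1-\frac{2\alpha_kL}{3}\Bigr)\nm{x_k-x_{k+1}}^2\le\nm{x_k-x_m}^2 .
\end{equation}
\item If $a\in[3/2,2)$ and all stepsizes are at most $a/L$, then for all $k<m$,
\begin{equation}\label{eq:main2}
\ip{x_k-x_{k+1}}{x_m-x_{k+1}}\le\Bigl(1-\frac1a\Bigr)\alpha_kL\,\nm{x_k-x_{k+1}}^2 .
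\end{equation}
\item Both statements are optimal in every dimension. For $f=\frac L2\nm{\cdot}^2$, $g=0$, $x_0\neq0$ and $\alpha_k\equiv a/L$ with $a\ge 3/2$, equality holds in~\eqref{eq:main2} when $m=k+2$, and the iterates are not self-contracted if $a>3/2$.
\end{enumerate}
\end{theorem}

Since $(1-1/a)\alpha_kL\le a-1$, inequality~\eqref{eq:main2} says that later iterates undo at most the fraction $a-1$ of any step, measured in the direction of that step. Self-contractedness is the statement that they undo at most one half.\smallskip

The proof requires four lemmata. Replacing $(f,g,\alpha_k)$ by $(f/L,g/L,L\alpha_k)$ leaves the iterates unchanged. Hence, in the lemmata and in the proof of (i) and (ii), we assume that
\[
L=1,\qquad a\in[3/2,2),\qquad 0<\alpha_k\le a\quad\text{for all }k.
\]
We use the constants
\[
b:=a-1\in[\tfrac12,1),\qquad \kappa:=\frac1b-1\in(0,1],\qquad \omega:=\frac{\kappa}{2b}=\frac{1-b}{2b^2}.
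\]
In case (i) these are $b=1/2$ and $\kappa=\omega=1$. For $k\ge0$ put
\[
G_k:=\frac{x_k-x_{k+1}}{\alpha_k},\qquad r_{k+1}:=G_k-\nabla f(x_k)+\nabla f(x_{k+1}).
\]
The characterization of the proximal operator reads
\begin{equation}\label{eq:opt}
G_k-\nabla f(x_k)=r_{k+1}-\nabla f(x_{k+1})\in\partial g(x_{k+1}).
\end{equation}
Thus, for $k\ge1$, the value $F(x_k)$ is finite and the subgradient inequality for $g$ gives
\begin{equation}\label{eq:subgrad}
F(y)\ge F(x_k)+\ip{r_k}{y-x_k}+D(y,x_k)\qquad\text{for all }y\in\R^d.
\end{equation}
Finally, define $Q_k\ge0$ by either of the two equal expressions
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_k^2&=b^2\nm{G_k}^2+\frac{b^2}{1-b^2}\nm{r_{k+1}+bG_k}^2\\
&=b^2\nm{r_{k+1}}^2+\frac{b^2}{1-b^2}\nm{G_k+br_{k+1}}^2 .
\end{aligned}
\end{equation}

The first lemma collects one-step estimates of a known type (cf.~\cite{THG,TV,RGP}). We prove them in the form that we need.

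\begin{lemma}[One step]\label{lem:onestep}
For every $k\ge1$,
\begin{gather}
\nm{r_{k+1}}\le\nm{G_k}\le\nm{r_k},\label{eq:mono}\\
F(x_k)-F(x_{k+1})\ge\omega\,\alpha_kQ_k^2,\label{eq:dec}\\
Q_k\ge\max\{\nm{r_{k+1}},\,b\nm{G_k}\}.\label{eq:Qlow}
\end{gather}
\end{lemma}

\begin{proof}
Write $G=G_k$ and $r=r_{k+1}$. By~\eqref{eq:opt} and the monotonicity of $\partial g$ we have $\ip{r_k-G}{G}\ge0$, hence $\nm G\le\nm{r_k}$. Since $G-r=\nabla f(x_k)-\nabla f(x_{k+1})$, Lemma~\ref{lem:interp} yields
\begin{equation}\label{eq:coco}
\nm{G-r}^2\le\alpha_k\ip{G-r}{G}\le a\ip{G-r}{G}.
\end{equation}
As $a<2$, it follows that $\nm r^2=\nm G^2-2\ip{G-r}{G}+\nm{G-r}^2\le\nm G^2$. This proves~\eqref{eq:mono}.

Next, \eqref{eq:subgrad} at $x_{k+1}$ and Lemma~\ref{lem:interp} give
\[
F(x_k)-F(x_{k+1})\ge\alpha_k\ip rG+\frac12\nm{G-r}^2\ge\alpha_k\Bigl(\ip rG+\frac1{2a}\nm{G-r}^2\Bigr).
\]
The last bracket equals $\frac1{2a}\bigl(\nm G^2+\nm r^2+2b\ip Gr\bigr)=\omega Q_k^2$, which proves~\eqref{eq:dec}.

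The bound $Q_k\ge b\nm G$ is immediate from~\eqref{eq:Q}. With $w:=r+bG$ we have $G-r=aG-w$, and~\eqref{eq:coco} becomes $\nm w^2\le a\ip Gw$. Therefore, using $1-b\le b$,
\[
\nm r^2=b^2\nm G^2-2b\ip Gw+\nm w^2\le b^2\nm G^2+\frac{(1-b)^2}{1-b^2}\nm w^2\le Q_k^2.\qedhere
\]
\end{proof}

The second lemma is the central one. The point is that the loss $a\kappa\rho^2$ below does not grow with the number of steps.

\begin{lemma}[Decrease versus displacement]\label{lem:displacement}
Let $1\le k\le m$, $\rho:=\nm{r_m}$ and $t:=\nm{x_k-x_m}$. Then
\[
F(x_k)-F(x_m)\ge\omega\max\bigl\{b\rho t,\ \rho t-a\kappa\rho^2\bigr\}.
\]
\end{lemma}

\begin{proof}
If $\rho=0$, the claim follows from~\eqref{eq:dec}. Otherwise, replace $f$, $g$ and $x_j$ by $\rho^{-2}f(\rho\,\cdot)$, $\rho^{-2}g(\rho\,\cdot)$ and $x_j/\rho$. This preserves $L$ and the stepsizes, so we may assume $\rho=1$. Keep $m$ fixed and put, for $1\le k\le m$,
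\[
u_k:=x_k-x_m,\qquad P_k:=\frac{F(x_k)-F(x_m)}{\omega}.
\]
Then $\nm{u_k}\le\sum_{j=k}^{m-1}\alpha_j\nm{G_j}$ and $P_k\ge\sum_{j=k}^{m-1}\alpha_jQ_j^2$. For $k\le j<m$, Lemma~\ref{lem:onestep} gives $Q_j\ge\nm{r_{j+1}}\ge1$, and consequently
\[
b\nm{G_j}\le Q_j^2,\qquad \nm{G_j}\le\nm{r_k}\,Q_j^2,\qquad \alpha_j\bigl(\nm{G_j}-Q_j^2\bigr)\le a\bigl(\nm{r_j}-\nm{r_{j+1}}\bigr).
\]
Multiplying the first two inequalities by $\alpha_j$ and summing each of the three over $j$, we obtain
\begin{equation}\label{eq:rough}
b\nm{u_k}\le P_k,\qquad \nm{u_k}\le\nm{r_k}\,P_k,\qquad \nm{u_k}-P_k\le a\bigl(\nm{r_k}-1\bigr).
\end{equation}
The first of these is one half of the lemma. For the other half it suffices to show that, for every unit vector $e$,
\begin{equation}\label{eq:claim}
S_k:=\ip e{u_k}-P_k\le a\kappa\qquad(1\le k\le m).
\end{equation}
We fix $e$ and argue by backward induction, starting from $S_m=0$. Let $1\le k<m$, assume $S_{k+1}\le a\kappa$, and write
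\[
r:=r_{k+1},\qquad R:=\nm r\ge1,\qquad \sigma:=R+\ip er\ge0,\qquad \delta:=\ip e{G_k}-Q_k^2 .
\]
By~\eqref{eq:dec} we have $S_k\le S_{k+1}+\alpha_k\delta$.

We first estimate $\delta$. Let $H:=\nm{G_k+br}$ and $H_0:=(1-b^2)R/b$. The second expression in~\eqref{eq:Q} gives $Q_k^2-R^2=\frac{b^2}{1-b^2}(H^2-H_0^2)$. Hence $H\ge H_0$ by~\eqref{eq:Qlow}, and
\[
Q_k^2-R^2\ge\frac{2b^2H_0}{1-b^2}(H-H_0)=2bR\,(H-H_0)\ge H-H_0 .
\]
Since $\ip e{G_k}\le H-b\ip er$, we deduce
\begin{equation}\label{eq:delta}
\delta\le H_0-R^2-b\ip er=R\Bigl(\frac1b-R\Bigr)-b\sigma .
\end{equation}
The function $R\mapsto R(1/b-R)$ is decreasing on $[1,\infty)$, because $b\ge1/2$. Thus $\delta\le\kappa$, and~\eqref{eq:claim} follows if $S_{k+1}\le0$. It also follows if $\delta\le0$.

Suppose then that $S_{k+1}>0$ and $\delta>0$. The first condition means that $\ip e{u_{k+1}}>P_{k+1}\ge0$, so $u_{k+1}\ne0$. The second forces $R<1/b$, by~\eqref{eq:delta}. Moreover, \eqref{eq:subgrad} at $x_{k+1}$ with $y=x_m$ gives $\ip r{u_{k+1}}\ge\omega P_{k+1}$. Using the second inequality of~\eqref{eq:rough} at the index $k+1$, we get
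\[
\ip{Re+r}{u_{k+1}}\ge(R+\omega)P_{k+1}\ge\Bigl(1+\frac\omega R\Bigr)\nm{u_{k+1}}\ge(1+b\omega)\nm{u_{k+1}} .
\]
By the Cauchy--Schwarz inequality,
\[
2R\sigma=\nm{Re+r}^2\ge(1+b\omega)^2=\frac{(1+b)^2}{4b^2}\ge\frac1b>R,
\]
so that $\sigma>1/2$. Now the third inequality of~\eqref{eq:rough} at the index $k+1$ and~\eqref{eq:delta} yield
\[
\frac{S_k}a\le R-1+R\Bigl(\frac1b-R\Bigr)-\frac b2
=\kappa+(R-1)\Bigl(\frac1b-R\Bigr)-\frac b2
\le\kappa+\frac{\kappa^2}4-\frac b2\le\kappa,
\]
since $\kappa\le1$ and $b\ge1/2$. This completes the induction.
\end{proof}

The third lemma concerns the function $f$ alone.

\begin{lemma}[Three points]\label{lem:three}
Let $\lambda\in[0,1]$, $\xi\ge0$ and $M:=1+\lambda+2\xi$. For all $x,y,z\in\R^d$,
\[
D(z,y)+\lambda D(y,z)+\ip{\nabla f(x)-\nabla f(y)}{y-z}\ge-\frac{\nm{x-y-\xi(y-z)}^2}{2M}.
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $Z$, and put
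\[
h:=x-y,\quad u:=y-z,\quad q:=\nabla f(x)-\nabla f(y),\quad p:=\nabla f(y)-\nabla f(z),\quad v:=q+\lambda p.
\]
By~\eqref{eq:cos},
\[
D(z,x)=D(z,y)+D(y,x)+\ip qu,\qquad D(x,z)=D(x,y)+D(y,z)+\ip ph .
\]
Together with~\eqref{eq:sym}, this gives the identities
\begin{align*}
D(z,x)+\lambda D(x,z)+(1-\lambda)D(x,y)&=Z+\ip vh,\\
(1-\lambda)D(z,y)&=Z-\ip vu .
\end{align*}
Add $\xi$ times the second identity to the first and apply Lemma~\ref{lem:interp} to each term on the left:
\begin{align*}
2(1+\xi)Z+2\ip v{h-\xi u}&\ge(1+\lambda)\nm{q+p}^2+(1-\lambda)\nm q^2+\xi(1-\lambda)\nm p^2\\
&=2\nm v^2+(1-\lambda)\bigl(2\ip vp+(1+\xi)\nm p^2\bigr)\\
&\ge\Bigl(2-\frac{1-\lambda}{1+\xi}\Bigr)\nm v^2=\frac{M}{1+\xi}\nm v^2 .
\end{align*}
Since $\frac M{1+\xi}\nm v^2-2\ip v{h-\xi u}\ge-\frac{1+\xi}M\nm{h-\xi u}^2$, the lemma follows.
\end{proof}

The last lemma adapts the parameters of Lemma~\ref{lem:three} to the bound of Lemma~\ref{lem:displacement}.

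\begin{lemma}[Choice of parameters]\label{lem:param}
Let $\Phi,\rho,t\ge0$ satisfy $\Phi\ge\omega\max\{b\rho t,\,\rho t-a\kappa\rho^2\}$. Then there exist $\lambda\in[0,1]$ and $\xi\ge0$ such that, with $M=1+\lambda+2\xi$,
\begin{equation}\label{eq:param}
M-a\xi=\frac a{2b}\qquad\text{and}\qquad(1-\lambda)\Phi\ge\lambda\rho t+\frac{\xi^2t^2}{2M}.
\end{equation}
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$ let $\lambda=\kappa(1-\theta)/2$ and $\xi=\theta/(2b)$. Then $M=a(1+\theta)/(2b)$, so the equality in~\eqref{eq:param} holds for every $\theta$. If $\rho=0$, take $\theta=0$. If $\rho>0$, put
\[
\tau:=\frac{bt}{a\rho},\qquad\varphi:=\max\{\tau,\,(1+\kappa)\tau-\kappa\}.
\]
The hypothesis reads $\Phi\ge a\omega\rho^2\varphi$. After division by $a\omega\rho^2$, the inequality in~\eqref{eq:param} is therefore a consequence of
\begin{equation}\label{eq:scalar}
\Bigl(1-\frac{\kappa(1-\theta)}2\Bigr)\varphi\ge(1-\theta)\tau+\frac{(1+\kappa)^2\theta^2\tau^2}{2\kappa(1+\theta)}.
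\end{equation}

If $\tau\ge1$, then $\varphi=(1+\kappa)\tau-\kappa\ge1$, and we take $\theta=\kappa/\varphi\in(0,1]$. We have $(1+\kappa)\tau=\varphi(1+\theta)$, so the last term of~\eqref{eq:scalar} equals $\kappa(1+\theta)/2$. The left-hand side of~\eqref{eq:scalar} minus its right-hand side is then
\[
\varphi-\frac{\kappa(\varphi-\kappa)}2-\frac{\varphi^2-\kappa^2}{(1+\kappa)\varphi}-\frac{\kappa(\varphi+\kappa)}{2\varphi}
=\frac{\kappa(1-\kappa)(\varphi-1)(\varphi-\kappa)}{2(1+\kappa)\varphi}\ge0 .
\]

If $\tau<1$, then $\varphi=\tau$, and we take $\theta=\kappa$. Multiplying the inequality just proved for $\tau=1$ by the present value of $\tau$, and using $\tau\ge\tau^2$, gives~\eqref{eq:scalar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (ii). Fix $0\le k<m$ and put
\[
h:=x_k-x_{k+1},\quad u:=x_{k+1}-x_m,\quad t:=\nm u,\quad\rho:=\nm{r_m},\quad\Phi:=F(x_{k+1})-F(x_m).
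\]
By Lemma~\ref{lem:displacement}, applied at the index $k+1$, these numbers satisfy the hypothesis of Lemma~\ref{lem:param}. Let $\lambda,\xi,M$ be as in~\eqref{eq:param}. Inequality~\eqref{eq:subgrad}, used once at $x_{k+1}$ and once at $x_m$, gives
\[
\ip{r_{k+1}}u\ge\Phi+D(x_m,x_{k+1}),\qquad D(x_{k+1},x_m)\le\Phi+\rho t .
\]
Recall that $h/\alpha_k=r_{k+1}+\nabla f(x_k)-\nabla f(x_{k+1})$. By Lemma~\ref{lem:three} with $(x,y,z)=(x_k,x_{k+1},x_m)$ and then by~\eqref{eq:param},
\begin{align*}
\frac{\ip hu}{\alpha_k}&\ge\Phi+D(x_m,x_{k+1})+\ip{\nabla f(x_k)-\nabla f(x_{k+1})}u\\
&\ge\Phi-\lambda(\Phi+\rho t)-\frac{\nm{h-\xi u}^2}{2M}
\ \ge\ \frac\xi M\ip hu-\frac{\nm h^2}{2M}.
\end{align*}
Thus $(M-\alpha_k\xi)\ip hu\ge-\alpha_k\nm h^2/2$. Since $M-\alpha_k\xi\ge M-a\xi=a/(2b)>0$, we conclude that
\[
-\ip hu\le\frac ba\,\alpha_k\nm h^2,
\]
which is~\eqref{eq:main2}.

For (i), take $a=3/2$ and insert~\eqref{eq:main2} into $\nm{x_k-x_m}^2=\nm u^2+\nm h^2+2\ip hu$. This gives~\eqref{eq:main1}, and hence~\eqref{eq:sc}.

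In (iii) the iterates are $x_k=(1-a)^kx_0$. Therefore $x_{k+2}-x_{k+1}=(a-1)(x_k-x_{k+1})$, which is equality in~\eqref{eq:main2}. Furthermore,
\[
\nm{x_1-x_2}=a(a-1)\nm{x_0},\qquad\nm{x_0-x_2}=a\,|2-a|\,\nm{x_0},
\]
and the first quantity exceeds the second whenever $a>3/2$.
\end{proof}

The dimension played no role in this proof, which is valid in any real Hilbert space.

\begin{remark}\label{rem:sublevel}
For $\alpha_k>1/L$, the iterate $x_m$ in~\eqref{eq:sc} cannot be replaced by an arbitrary point $z$ with $F(z)\le F(x_{k+1})$. Take $g=0$ and $f(s,t)=s^2/2+\varepsilon t$ on $\R^2$ with $\varepsilon>0$, so that $L=1$. Let $x_0=(1,0)$ and $\alpha_0=\alpha>1+\varepsilon^2$, and let $z$ be the point of the line $\{s=1\}$ with $f(z)=f(x_1)$. Since $D(z,x_0)=0$ and $D(x_1,x_0)=\alpha^2/2$, we have $\ip{\nabla f(x_0)}{z-x_1}=\alpha^2/2$. Hence
\[
\nm{x_1-z}^2-\nm{x_0-z}^2=\alpha^2(\alpha-1-\varepsilon^2)>0 .
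\]
\end{remark}

\subsection{The backtracking test cannot be relaxed}

When $L$ is unknown, one may fix $\alpha>0$ and $\eta\in(0,1)$ and take for $\alpha_k$ the first of the numbers $\alpha,\eta\alpha,\eta^2\alpha,\dots$ for which the resulting point $x_{k+1}$ satisfies
\begin{equation}\label{eq:test}
D(x_{k+1},x_k)\le\frac c{2\alpha_k}\nm{x_{k+1}-x_k}^2 .
\end{equation}
For $c=1$ this is the test of~\cite{BT}, and the iterates are self-contracted by~\cite[Theorem~3.7]{BD}. Every stepsize up to $c/L$ passes the test, so Theorem~\ref{thm:main} might suggest that $c=3/2$ is admissible. This is false. The gain in Theorem~\ref{thm:main} depends on the Lipschitz continuity of $\nabla f$, and not merely on the upper bound~\eqref{eq:test} along the steps.

\begin{proposition}
For every $c\in(1,2)$ there are a convex function $f:\R\to\R$ with Lipschitz gradient and a point $x_0$ such that backtracking with the test~\eqref{eq:test}, $g=0$, $\alpha=1$ and any $\eta\in(0,1)$ generates a sequence which is not self-contracted.
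\end{proposition}

\begin{proof}
Let $\varepsilon=(c-1)/6$, and define $f$ by $f(0)=0$ and $f'(s)=\max\{-\varepsilon,\min\{s/\varepsilon,1\}\}$. Then $f\ge0$ and $f'$ is $(1/\varepsilon)$-Lipschitz. From $x_0=\frac12-\varepsilon$, the unit stepsize leads to $x_1=-\frac12-\varepsilon$. It is accepted, because
\[
D(x_1,x_0)=f(x_1)-f(x_0)+1\le\varepsilon-\Bigl(\frac12-\frac{3\varepsilon}2\Bigr)+1\le\frac c2 .
\]
All accepted stepsizes are at least $\eta\varepsilon$, and~\eqref{eq:test} gives $f(x_{k+1})\le f(x_k)-(1-\frac c2)\alpha_kf'(x_k)^2$. Hence $f'(x_k)\to0$, and so $x_k\to0$. Since $|x_1|>|x_0|$, inequality~\eqref{eq:sc} fails for $k=0$ and large $m$.
\end{proof}

\subsection{Special cases: gradient descent, relaxed proximal-point algorithm}

The choice $g=0$ in Theorem~\ref{thm:main} gives the optimal form of~\cite[Lemma~14]{GBR} and of the stepsize bound in~\cite[Corollary~3.9]{BD}.

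\begin{corollary}[Gradient Descent]\label{cor:gd}
Let $f:\R^d\to\R$ be convex with $L$-Lipschitz gradient and let $\{\alpha_k\}_{k\in\N}\subseteq(0,3/(2L)]$. Then every sequence satisfying
\[
x_{k+1}=x_k-\alpha_k\nabla f(x_k),\qquad k\ge0,
\]
is self-contracted. The constant $3/2$ is optimal.
\end{corollary}

The proximal-point algorithm is self-contracted for all stepsizes~\cite[Theorem~4.17]{DDDL}. Here the question is how far it may be over-relaxed.

\begin{corollary}[Relaxed Proximal-Point Algorithm]
Let $g$ be proper, convex and lower semicontinuous, let $\gamma>0$ and let $\{\mu_k\}_{k\in\N}\subseteq(0,3/2]$. Then every sequence satisfying
\[
x_{k+1}=x_k+\mu_k\bigl(\prox_{\gamma g}(x_k)-x_k\bigr),\qquad k\ge0,
\]
is self-contracted. The constant $3/2$ is optimal.
\end{corollary}

\begin{proof}
The Moreau envelope of $g$ with parameter $\gamma$ is convex and has the $(1/\gamma)$-Lipschitz gradient $(\Id-\prox_{\gamma g})/\gamma$, see~\cite[Chapter~12]{BC}. Apply Corollary~\ref{cor:gd} to this function with $\alpha_k=\gamma\mu_k$. If $g$ is the indicator function of $\{0\}$ and $\mu_k\equiv a$, we recover the sequence of Theorem~\ref{thm:main}(iii).
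\end{proof}

\subsection{A priori estimates for the length}

The universal length estimate of~\cite{BD} carries over to the larger range of stepsizes. Suppose that $\mathcal S:=\argmin F$ is nonempty and that $\alpha_k\le3/(2L)$ for all $k$. By Lemma~\ref{lem:interp}, the map $\Id-\alpha_k\nabla f$ is nonexpansive. So is its composition with $\prox_{\alpha_kg}$, which fixes every point of $\mathcal S$. The iterates therefore stay in the ball of radius $\dist(x_0,\mathcal S)$ around the projection of $x_0$ onto $\mathcal S$. Theorem~\ref{thm:main} and~\eqref{eq:length} now give
\begin{equation}\label{eq:apriori}
\sum_{k=0}^\infty\nm{x_{k+1}-x_k}\le2\,C_d\,\dist(x_0,\mathcal S),
\end{equation}
with a constant that does not depend on $f$, $g$ or the stepsizes.

\section{Over-relaxed Projection Algorithms}

Let $P_C$ denote the projection onto a nonempty closed convex set $C\subseteq\R^d$. The function $\frac12\dist(\cdot,C)^2$ is the Moreau envelope of the indicator function of $C$. It is thus convex, with $1$-Lipschitz gradient $\Id-P_C$. As in~\cite[Section~4]{BD}, this allows us to write projection methods in the form of Algorithm~\ref{alg:pg}. The relaxation parameter then becomes the stepsize.

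\subsection{Alternating Projections}

\begin{algo}[Relaxed Alternating Projections]\label{alg:ap}
Given nonempty closed convex sets $A,B\subseteq\R^d$, a point $x_0\in\R^d$ and positive parameters $\{\mu_k\}_{k\in\N}$, set
\[
x_{k+1}=P_B\bigl(x_k+\mu_k(P_A(x_k)-x_k)\bigr),\qquad k\ge0 .
\]
\end{algo}

\begin{theorem}
If $\mu_k\le3/2$ for all $k$, then the sequence $\{x_k\}_{k\in\N}$ of Algorithm~\ref{alg:ap} is self-contracted. The constant $3/2$ is optimal.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $f=\frac12\dist(\cdot,A)^2$, $L=1$, $\alpha_k=\mu_k$, and with $g$ the indicator function of $B$. For $A=\{0\}$, $B=\R^d$ and $\mu_k\equiv a$ we are in the situation of Theorem~\ref{thm:main}(iii).
\end{proof}

\subsection{Averaged Projections}

\begin{algo}[Relaxed Averaged Projections]\label{alg:av}
Given nonempty closed convex sets $A_1,\dots,A_n\subseteq\R^d$, positive weights $w_1,\dots,w_n$ with sum $1$, a point $x_0\in\R^d$ and positive parameters $\{\mu_k\}_{k\in\N}$, set
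\[
x_{k+1}=x_k+\mu_k\Bigl(\sum_{i=1}^nw_iP_{A_i}(x_k)-x_k\Bigr),\qquad k\ge0 .
\]
\end{algo}

\begin{proposition}
If $\mu_k\le3/2$ for all $k$, then the sequence $\{x_k\}_{k\in\N}$ of Algorithm~\ref{alg:av} is self-contracted. The constant $3/2$ is optimal.
\end{proposition}

\begin{proof}
The convex function $f=\frac12\sum_iw_i\dist(\cdot,A_i)^2$ has the $1$-Lipschitz gradient $\Id-\sum_iw_iP_{A_i}$, so Corollary~\ref{cor:gd} applies. Taking $A_i=\{0\}$ for all $i$ shows optimality.
\end{proof}

Neither result requires the sets to intersect. When they do, \eqref{eq:apriori} holds with $\mathcal S$ equal to their intersection.

\paragraph{General Conclusion.} For the proximal-gradient method, three properties of a step have three different thresholds. Up to $1/L$, a step does not move away from any point of the new sublevel set. Up to $3/(2L)$, it does not move away from any later iterate. Up to $2/L$, it does not move away from any minimizer. Between the last two thresholds, \eqref{eq:main2} gives the exact worst-case failure of self-contractedness over a step. We do not know the best factor in~\eqref{eq:main2} when all stepsizes are at most $a/L$ with $a<3/2$. By Theorem~\ref{thm:main} it is at most $1/3$.

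\end{document}
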